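\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Generalized group testing with lies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adaptive search for a defective edge in a hypergraph with $m$ edges of size at most $d$, when an adversary may falsify up to $k$ test results. For every fixed $d\geq 2$ and all $k$, we determine the number of tests required by the hardest such hypergraph, up to a factor $1+o(1)$ as $m\to\infty$. The optimal rate follows the sphere-packing bound and then its tangent that vanishes at the lie fraction $1/(d+1)$. For $d=2$ the same formula holds for every graph. We also consider the classical problem with a fixed number $d\geq 1024$ of defectives among $n\to\infty$ items. There the sphere-packing bound is asymptotically attained for all $k\leq\frac12\log_2 n$, and no constant larger than $\frac12$ works for all large $d$.
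\end{abstract}

\section*{Introduction}

In group testing~\cite{dorfman} a population of $n$ items contains $d$ defective ones, which have to be identified. A test is a set of items, and its result tells whether this set contains a defective. In the generalized problem the set of defectives is known to be one of the $m$ edges of a given hypergraph $H=(V,E)$. The classical problem corresponds to the complete $d$-uniform hypergraph $K_n^d$. All logarithms written as $\log$ are binary.

For $d$-uniform hypergraphs, Gonen, Langberg and Sprintson~\cite{gonen} found the defective edge with $O(\log m+d\log^2d)$ adaptive tests, and Vorobyev~\cite{vorobyev} with $\log m+2\sqrt{d\log m}+O(d)$ tests. An earlier theorem of Triesch~\cite{triesch} gives at most $\log m+d$ tests whenever the edges have size at most $d$. So for fixed $d$, group tests on any hypergraph are asymptotically as good as arbitrary yes/no questions. We ask how far this remains true when the results are unreliable.

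Suppose that up to $k$ results, chosen by an adversary, are lies. Let $N(H,k)$ be the smallest number of adaptive tests that always identifies the defective edge. With arbitrary questions this is the R\'enyi--Ulam game~\cite{pelc}, whose optimal rate was found by Berlekamp~\cite{berlekamp} and Zigangirov~\cite{zigangirov}. Classical group testing with lies was considered in~\cite{dgv} for adaptive algorithms and in~\cite{cheraghchi} for non-adaptive ones. Random noise was studied in~\cite{scarlett} for the classical problem and in~\cite{nikpey} for hypergraphs. We are not aware of an earlier result giving the exact rate of group testing for a positive fraction of lies, even for two defectives.

Let $h$ be the binary entropy function. The \emph{sphere-packing bound} $S(m,k)$ is the root $t>2k$ of the equation $t(1-h(k/t))=\log m$. For real $c>2$ let $\lambda_c\in(1,2)$ be the root of $1+\lambda^{-c}=2/\lambda$, and put
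$$
T_c(m,k)=\frac{\log m}{\log\lambda_c}+ck,\qquad \tau_c=\frac{1}{1+\lambda_c^{c}}.
$$
Our main result (Theorems~\ref{upper} and~\ref{exact}) is that for fixed $d\geq2$ and $m\to\infty$, the maximum of $N(H,k)$ over hypergraphs with $m$ edges of size at most $d$ equals $(1+o(1))B_d(m,k)$, where
$$
B_d(m,k)=\begin{cases}
S(m,k), & \text{if } k/S(m,k)\leq\tau_{d+1},\\
T_{d+1}(m,k), & \text{otherwise.}
\end{cases}
$$
In other words, if a fraction $\tau$ of the results may be false, then the best rate that can be guaranteed is
$$
1-h(\tau)\ \text{ for }\ \tau\leq\tau_{d+1},\qquad
(1-(d+1)\tau)\log\lambda_{d+1}\ \text{ for }\ \tau_{d+1}\leq\tau\leq\tfrac1{d+1}.
$$
Here $\lambda_{d+1}$ is the positive root of $\lambda^d=\lambda^{d-1}+\dots+\lambda+1$. These tangent lines are known in feedback coding as the rates of particular schemes~\cite{schalkwijk,rubber}. For $d=2$ we obtain the Berlekamp--Zigangirov curve. Thus on every graph, and for any number of lies, group tests are asymptotically as good as arbitrary questions. For $d\geq3$ this can be guaranteed only up to the fraction $\tau_{d+1}$, which is about $2^{-d-1}$.

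In addition, we show that the classical problem tolerates many more lies (Theorems~\ref{classical} and~\ref{converse}). For fixed $d\geq1024$ the sphere-packing bound is asymptotically attained on $K_n^d$ for all $k\leq\frac12\log n$, and the constant $\frac12$ is best possible as $d\to\infty$. This corresponds to a lie fraction of about $1/(2d)$.

Two cases are not settled here. Our hardest hypergraph has edges of sizes $d-1$ and $d$, so for $d$-uniform hypergraphs with $d\geq3$ we do not claim that the tangent line is optimal. For $K_n^d$ with large $d$ and $k>\frac12\log n$, our upper and lower bounds differ.

\section*{Sphere-packing bound}

At any moment let $\ell(e)$ be the number of results that contradict the edge $e$. The \emph{life} of $e$ is $(k+1-\ell(e))_+$, where $x_+=\max(x,0)$, and $e$ is \emph{alive} if its life is positive. The search is finished exactly when at most one edge is alive. When $c$ is given, we write
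$$
\rho=1/\lambda_c,\qquad \beta=\rho^c,\qquad\text{so that}\qquad 1+\beta=2\rho,\qquad \tau_c=\frac{\beta}{1+\beta}=\frac{\rho^{c-1}}2.
$$
Let $N_*(m,k)$ be the optimal number of arbitrary yes/no questions for finding one of $m$ objects with $k$ lies. Clearly $N(H,k)\geq N_*(m,k)$. The following facts are standard.

\begin{proposition}\label{sphere}
\textup{(a)} If $m\to\infty$ and $k=O(\log m)$, then $N_*(m,k)\geq(1-o(1))S(m,k)$.

\textup{(b)} If $k/S(m,k)=\tau_c$, then $S(m,k)=T_c(m,k)$.

\textup{(c)} For any $c_0>2$ and $\varepsilon>0$ there is a finite set $\mathcal C\subset[c_0,\infty)$ such that $\min_{c\in\mathcal C}T_c(m,k)\leq(1+\varepsilon)S(m,k)$ whenever $k/S(m,k)\leq\tau_{c_0}$.
\end{proposition}

\begin{proof}
(a) Let $t=N_*(m,k)$ and $S=S(m,k)$. Counting sequences of answers gives $2^t\geq m\sum_{i\leq k}\binom ti$. Hence $t>2k$ and $t(1-h(k/t))\geq\log m-\log(t+1)$. If $t\leq S$, then the left side is at most $(t/S)\log m$, and $\log(t+1)=O(\log\log m)$.

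(b) We have $1-h(\tau_c)=1-\log(1+\beta)+\tau_c\log\beta=(1-c\tau_c)\log\lambda_c$. Multiply this by $S(m,k)$.

(c) As $c$ grows from $2$ to $\infty$, $\lambda_c$ increases continuously from $1$ to $2$, and $\tau_c$ decreases continuously from $\frac12$ to $0$. Choose $\mathcal C$ so that for each $c\geq c_0$ it contains some $c'\leq c$ with $\log\lambda_c\leq(1+\varepsilon)\log\lambda_{c'}$. Then $T_{c'}\leq(1+\varepsilon)T_c$, and we apply (b). For $k=0$ let $c\to\infty$.
\end{proof}

\section*{Adaptive algorithm}

A natural strategy, going back to~\cite{horstein,berlekamp}, gives each edge a weight that decays with $\ell(e)$ and always halves the total weight. With group tests halving may be impossible. Since this can happen again after every lie, even a constant loss each time would change the rate. We therefore divide the edges into groups and use a second, slowly changing system of weights on the groups. As in~\cite{vorobyev}, vertices of large degree are treated separately. The cap in the second system is a device from online learning~\cite{warmuth}.

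\begin{theorem}\label{upper}
Fix an integer $d\geq2$ and a real $c\geq d+1$. Let $H$ have $m>d$ edges of size at most $d$, let $k\geq0$, and put $T=T_c(m,k)$. Then
$$
N(H,k)\leq T+O\big(\sqrt{T\log T}\big),
$$
where the hidden constant depends only on $c$ and $d$.
\end{theorem}

\begin{proof}
We may assume that $T$ is large. Give an alive edge $e$ the weight $w(e)=\beta^{\ell(e)-k-1}>1$. For a nonempty family $F$ of alive edges, let $w(F)$ be its total weight and call $b(F)=\log_{1/\beta}w(F)$ its \emph{level}. The level of $F$ is at least the life of any edge in $F$. Initially $b(E)=T/c+1$.

If a result contradicts a fraction $x$ of the weight of $F$, then the level of $F$ drops by at least
$$
\psi(x)=\log_\beta(1-x+\beta x).
$$
Put $\theta=1/c\leq 1/(d+1)$. The function $\psi$ is increasing and convex on $[0,1]$, with $\psi(0)=0$, $\psi(1/2)=\theta$ and $\psi(1)=1$. Its Lipschitz constant $\Lambda=\psi'(1)\geq1$ depends only on $c$. Set
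$$
\eta=\sqrt{\frac{\log T}{T}}<\frac\theta4,\qquad \delta=\frac{2\eta^2}{d\Lambda^2}.
$$

\emph{Groups.} We maintain a partition of the alive edges into groups of two kinds. A \emph{single} consists of one edge. A \emph{cloud} has a kernel $K\subseteq V$, and all its edges strictly contain $K$; hence $|K|\leq d-1$. To \emph{form groups with kernel $K$} from a family of supersets of $K$ means to make the edge $K$ a single, if it is present, and to make the other edges a cloud with kernel $K$. Empty groups are always discarded.

We start by forming groups with kernel $\varnothing$ from $E$. Before each test we repeat the following \emph{split} as long as possible. If a cloud $F$ with kernel $K$ has a vertex $u\notin K$ whose edges in $F$ weigh more than $\delta w(F)$, then we remove these edges from $F$ and form from them new groups with kernel $K\cup\{u\}$. So at the moment of a test, each vertex outside the kernel of a cloud carries at most a fraction $\delta$ of the weight of that cloud.

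The weight of a cloud never grows, and it lies between $1$ and $\beta^{-T/c-1}$. A split multiplies it by at most $1-\delta$. Thus one cloud is split at most $P$ times, for some $2\leq P=O(T/\delta)$. At most $P^i$ clouds with a kernel of size $i$ are ever formed, so the total number of splits is at most $Q=2P^d$. Note that $\ln Q=O(\log T)$.

\emph{Potential.} Put $a(F)=1$ for a single, and $a(F)=(2Q)^{d-|K|}$ for a cloud with kernel $K$. Call a probability vector $q$ on the groups \emph{admissible} if $q_F\leq1/(d+1)$ for every single $F$. While at least $d+1$ edges are alive, define
$$
\Phi(q)=\sum_F q_F\Big(b(F)+\frac1\eta\ln\frac{a(F)}{q_F}\Big),\qquad \Psi=\max_{q\text{ admissible}}\Phi(q).
$$
Take any $d+1$ alive edges and let each of them give mass $1/(d+1)$ to its group. This vector is admissible. Therefore
\begin{equation}\label{lives}
\text{the total life of any $d+1$ alive edges is at most }(d+1)\Psi.
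\end{equation}

Before the first split, $\Psi\leq T/c+1+\eta^{-1}\ln((2Q)^d+1)$. A split replaces a cloud $F$ by at most three groups. Their levels are at most $b(F)$, and their values of $a$ sum to at most $(1+1/Q)a(F)$. Merging their masses turns an admissible vector for the new partition into an admissible vector for the old one. By the log-sum inequality, the split increases $\Psi$ by at most $1/(\eta Q)$. So all splits together increase $\Psi$ by at most $1/\eta$.

\emph{Choice of a test.} Let $q$ be the admissible vector that maximizes $\Phi$. For $U\subseteq V$ let $x_F(U)$ be the fraction of the weight of $F$ carried by edges contained in $U$. Define
$$
G_1(U)=\sum_Fq_F\,\psi(x_F(U)),\qquad G_0(U)=\sum_Fq_F\,\psi(1-x_F(U)).
$$
These bound from below the average drop of the levels after a positive and a negative result of the test $V\setminus U$, respectively. We claim that some $U$ satisfies
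\begin{equation}\label{good}
\min(G_0(U),G_1(U))\geq\theta-\eta .
\end{equation}

Suppose not. Call $U$ \emph{large} if $G_0(U)<\theta-\eta$, and \emph{small} otherwise. Small sets have $G_1<\theta-\eta$. By convexity $G_0+G_1\geq2\theta$, so large sets have $G_1>\theta+\eta$. The set $V$ is large. Let $U$ be an inclusion-minimal large set.

Choose a group according to $q$, and then an edge $f$ in it with probability proportional to its weight. Put $\mu(W)=\Pr(f\subseteq W)=\sum_Fq_Fx_F(W)$. For each $u\in U$,
$$
2\eta<G_1(U)-G_1(U\setminus\{u\})\leq\Lambda\Pr(u\in f).
$$
Summing over $u$, we get $|U|\leq d\Lambda/(2\eta)$, and so $\Lambda|U|\delta\leq\eta$.

Let $W$ be one of the sets $U$, $U\setminus\{u\}$, $V\setminus\{u\}$, where $u\in U$. Then every $x_F(W)$ is within $|U|\delta$ of $0$ or $1$. For singles this is obvious. Each edge of a cloud has a vertex outside the kernel, so for a cloud $x_F(U\setminus\{u\})\leq x_F(U)\leq|U|\delta$. Also, $x_F(V\setminus\{u\})$ is $0$ if $u$ is in the kernel, and is at least $1-\delta$ otherwise. It follows that
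$$
G_1(W)\geq\mu(W)-\eta,\qquad G_0(W)\geq1-\mu(W)-\eta .
$$
Thus $\mu(W)>1-\theta$ if $W$ is large, and $\mu(W)<\theta$ if $W$ is small. For $u\in U$ this gives
$$
\mu(V\setminus\{u\})\leq\mu(U\setminus\{u\})+1-\mu(U)<2\theta\leq1-\theta,
$$
so $V\setminus\{u\}$ is small. We have shown that
$$
\Pr(f\not\subseteq U)<\theta\qquad\text{and}\qquad \Pr(u\notin f)<\theta\quad\text{for all }u\in U.
$$

If $|U|\geq d+1$, then every edge misses one of $d+1$ fixed vertices of $U$. This gives $1<(d+1)\theta$, which is false. If $|U|=d$, then every edge other than $U$ misses a vertex of $U$. If $|U|<d$, then every edge other than $U$ misses a vertex of $U$ or is not contained in $U$. In the last two cases $\Pr(f\neq U)<d\theta$, so $\Pr(f=U)>1/(d+1)$. But a single is chosen with probability at most $1/(d+1)$, and a given edge of a cloud with probability at most $\delta<1/(d+1)$. This contradiction proves the claim.

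\emph{Number of tests.} While at least $d+1$ edges are alive, we test $V\setminus U$ for a set $U$ satisfying~\eqref{good}. The levels drop by at least some $g_F\in[0,1]$ with $\sum_Fq_Fg_F\geq\theta-\eta$. By Pinsker's inequality, $\Phi$ is $\eta^{-1}$-strongly concave in the $\ell_1$ norm. Since $q$ maximizes $\Phi$ on a convex set, every admissible $q'$ satisfies
$$
\Phi(q')-\sum_Fq'_Fg_F\leq\Psi-\frac{\|q'-q\|_1^2}{2\eta}-\sum_Fq_Fg_F+\|q'-q\|_1\leq\Psi-(\theta-2\eta).
$$
Discarding a group only restricts the choice of $q'$. So each test decreases $\Psi$ by at least $\theta-2\eta$, and after $t$ tests
\begin{equation}\label{psi}
0<\Psi\leq T/c+O(\eta^{-1}\log T)-t(\theta-2\eta).
\end{equation}

Let $t$ be the last moment at which at least $d+1$ edges are alive, and let $\Psi_t$ be the potential at that moment. By~\eqref{psi}, $t=O(T)$. After one more test at most $d$ edges are alive, and by~\eqref{lives} their total life is at most $c\Psi_t$. From then on we test one vertex from the symmetric difference of two alive edges, which decreases the total life by at least one. The total number of tests is at most
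$$
t+1+c\Psi_t\leq T+O(\eta^{-1}\log T)+2c\eta t=T+O\big(\sqrt{T\log T}\big).\qedhere
$$
\end{proof}

\section*{Matching lower bound}

We combine Berlekamp's translation argument~\cite{berlekamp} with a family of $d+1$ edges from which a test can single out only one. A family with this property was used in~\cite{gonen} for tests without lies. Here it must be placed so that the earlier part of the search does not help to resolve it.

\begin{theorem}\label{exact}
Fix $d\geq2$ and let $m\to\infty$. Uniformly in $k\geq0$, the maximum of $N(H,k)$ over hypergraphs with $m$ edges of size at most $d$ equals $(1+o(1))B_d(m,k)$. For $d=2$, every such hypergraph has $N(H,k)=(1+o(1))B_2(m,k)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{upper} and Proposition~\ref{sphere}(c) with $c_0=d+1$.

For the lower bound take disjoint sets $C$ and $Z$ with $|C|=d-1$ and $|Z|=M=\lfloor m/d\rfloor$. The edges of $H$ are the sets $C\cup\{z\}$ and $(C\setminus\{u\})\cup\{z\}$, where $z\in Z$ and $u\in C$. Adding $m-dM$ further edges cannot make the search easier. We show that for every integer $0\leq j\leq k$,
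\begin{equation}\label{translation}
N(H,k)\geq N_*(M,j)+(d+1)(k-j).
\end{equation}

At first the adversary declares positive every test that meets $C$. A test that avoids $C$ is a question about $z$, and the adversary answers it by an optimal strategy for $M$ objects and $j$ lies. This goes on until $N_*(M,j)-1$ questions about $z$ have been answered. At that point there are two elements $z\neq z'$, each contradicted by at most $j$ of these answers. The edges $C\cup\{z\}$ and $C\cup\{z'\}$ are alive, so the search is not finished. Let $s$ be the number of tests so far that met $C$.

Consider the $d+1$ edges
$$
C\cup\{z\},\qquad C\cup\{z'\},\qquad (C\setminus\{u\})\cup\{z\}\quad(u\in C).
$$
A test that meets $C$ is negative for at most one of them. So their total life is at least $(d+1)(k+1-j)-s$. A test that avoids $C$ has the same result for the $d$ edges containing $z$. Hence every test has a result that contradicts at most one of the $d+1$ edges.

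The adversary gives such results while at least three of these edges are alive. When two are left, the adversary contradicts neither if possible, and otherwise contradicts one with the larger life. The total life drops by at most one per test, and it equals $1$ when only one of the edges remains alive. So the number of tests is at least
$$
\big(N_*(M,j)-1+s\big)+\big((d+1)(k+1-j)-s-1\big),
$$
which proves~\eqref{translation}.

The condition $k/S(m,k)\leq\tau_{d+1}$ is equivalent to $k\leq k_0$, where $k_0=\tau_{d+1}\log m/(1-h(\tau_{d+1}))$. For $k\leq k_0$ take $j=k$ in~\eqref{translation} and use Proposition~\ref{sphere}(a). For $k>k_0$ take $j=\lfloor k_0\rfloor$. By Proposition~\ref{sphere}(a) and (b),
$$
N(H,k)\geq(1-o(1))T_{d+1}(m,k_0)+(d+1)(k-k_0)\geq(1-o(1))T_{d+1}(m,k).
$$

Finally, Berlekamp's translation bound~\cite{berlekamp} states that $N_*(m,k)\geq N_*(m,j)+3(k-j)$ for $m\geq3$ and $0\leq j\leq k$. The same choice of $j$ gives $N_*(m,k)\geq(1-o(1))B_2(m,k)$, which proves the last assertion.
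\end{proof}

\section*{Optimal algorithm for classical group testing}

In the example above, extra tests are spent on confirming vertices one at a time. In the classical problem the search itself can supply these confirmations. We arrange it so that about half of its results are positive. A positive result confirms a particular defective unless several defectives are close together in the search tree, and in that case the search is correspondingly shorter.

\begin{theorem}\label{classical}
Fix an integer $d\geq2$ and a real $c\geq11$. Let $n\to\infty$, $m=\binom nd$ and $k=O(\log n)$. Then
\begin{equation}\label{classicalbound}
N(K_n^d,k)\leq T_c(m,k)+d\big(k-\tfrac12\log n\big)_++O(\log^{2/3}n).
\end{equation}
Consequently, $N(K_n^d,k)=(1+o(1))S(m,k)$ whenever $k\leq\min\big(\frac12,\frac d{2048}\big)\log n$.
\end{theorem}

\begin{proof}
The second assertion follows from~\eqref{classicalbound} and Proposition~\ref{sphere}, because its hypothesis gives $k/S(m,k)\leq k/\log m\leq2^{-11}+o(1)<\tau_{11}$.

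To prove~\eqref{classicalbound}, we add items and assume that $\log n=D^3$ for an integer $D$. This changes the bound by $O(D^2)$. Place the items at the leaves of a tree of depth $D$ in which every inner node has $2^{D^2}$ ordered children. We identify a node with the set of items below it.

Each node is \emph{open} or \emph{closed}, and initially only the root is open. The closed children of an open node have weights, initially $2^{-D^2}$ each. For an open inner node $\sigma$, let $R_\sigma$ be the union of its closed children. We also keep a list $Y$ of open leaves, initially empty. The sets $R_\sigma$ and the open leaves outside $Y$ are called \emph{pieces}. They partition $V\setminus Y$.

The algorithm works in rounds, each of which starts with $|Y|\leq d$. A round begins with the procedure \textsc{Locate}, which returns a piece. If this piece is $R_\sigma$, we run \textsc{Scan}$(\sigma)$. If it is a leaf, we insert it into $Y$ with a counter set to zero, and repeat \textsc{Check} as long as $|Y|=d+1$. The algorithm is interrupted after $t$ tests, where $t\leq2(T_c(m,k)+dk)=O(D^3)$ is chosen at the end.

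\smallskip
\textsc{Locate} is a backtracking walk in the style of~\cite{feige}. We will see that there are at most $2^D$ pieces. Put them at the leaves of an auxiliary binary tree of depth at most $D$, and label each vertex by the union of the pieces below it. Extend each leaf to depth $2D$ by a path with the same label. Start at the root. In one move, test the current label. If the result is negative, go to the parent (or stay, if at the root). If it is positive, go to a child. When there are two children, test the label of the first and choose it if and only if the result is positive. On reaching depth $2D$, return the label.

\smallskip
\textsc{Scan}$(\sigma)$ is a biased version of weighted bisection~\cite{horstein}. It uses a \emph{height} $y$, which starts at $0$ in each call; the weights are kept between calls. It repeats the following step.
\begin{itemize}
\item If $y=0$, test $R_\sigma$. After a positive result set $y=1$. A negative result is called a \emph{miss}. The weights do not change. The call ends at its $D$-th miss.
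\item If $y\geq1$, define $p\in[\frac12,1]$ by $p+\beta(1-p)=\rho\frac{y+2}{y+1}$; this is possible since $\rho<\frac23$. Test the union of an initial segment of the closed children whose share of their total weight is within $1/D$ of $p$. After a positive result, multiply the weights outside the segment by $\beta$ and replace $y$ by $\min(y+1,D)$. After a negative result, multiply the weights inside the segment by $\beta$ and replace $y$ by $y-1$. Then, as long as some closed child has a weight $\omega$ exceeding $1/D$ of the total, open it and add $2^{-D^2-1}\omega$ to the weight of every remaining closed child.
\end{itemize}
The last rule guarantees that the required segment always exists.

\smallskip
\textsc{Check} needs some notation. For a set $X$ of items and $u\in X$, let $C_X(u)$ be the largest node containing $u$ and no other element of $X$. For fixed $X$ these nodes are disjoint. The \emph{score} of a node is the number of tests made so far that are contained in it and had a positive result. Call $u\in Y$ \emph{weak} if the score of $C_Y(u)$ is at most $k$. The procedure determines the weak members of $Y$ and tests each of them alone. A negative result increases the counter of that member by one. Then all members whose counter equals $D$ are removed from $Y$. A node without defectives has score at most $k$, and $|Y|=d+1$, so at least one test is made.

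\smallskip
\emph{Weights in a scanned node.} The total weight of the closed children of $\sigma$ starts at $1$ and never grows. An opening multiplies it by at most $1-1/(2D)$, and a closed child always weighs at least $2^{-D^2}\beta^t$. So $\sigma$ has $O(D^4)$ open children. At most $t$ nodes are scanned, and hence there are $O(D^7)\leq2^D$ pieces, as promised.

Call a step of \textsc{Scan} \emph{regular} if it is not a miss. Note that $(1-p)+\beta p=\rho\frac y{y+1}$. Therefore a regular step that changes the height from $y$ to $y'$ multiplies the total weight, before any openings, by
$$
\varphi\cdot\frac{y'+1}{y+1},\qquad\text{where}\quad \frac12\leq\varphi\leq\rho+O(1/D).
$$
Indeed, $\varphi=\frac12$ for $y=0$, and otherwise $\varphi=\rho+O(1/D)$ with $\rho>\frac12$. A completed call starts and ends at height $0$. So after $s$ regular steps in $\sigma$, counted over all calls, the total weight is at most
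\begin{equation}\label{weight}
(D+1)(\rho+O(1/D))^s.
\end{equation}
Until the first opening, the total weight is also at least $2^{-s}$, and each child weighs at most $2^{-D^2}$. So the first opening requires $s\geq D^2-\log D$. Since the height is never negative, at any moment at least half of the regular steps have been positive. Thus
\begin{equation}\label{positive}
\begin{gathered}
\text{if $\sigma$ has an open child, then the calls of \textsc{Scan}$(\sigma)$}\\
\text{have had at least $(D^2-\log D)/2$ positive results.}
\end{gathered}
\end{equation}

Now fix any edge $e$ that is alive after $t$ tests. The words ``defective'' and ``lie'' refer to $e$. Call a test \emph{useful} if it is a regular step of some \textsc{Scan}$(\sigma)$ made while $R_\sigma$ meets $e$. Let $\ell_1$ be the number of lies in useful tests and $\ell_2$ the number of other lies, so that $\ell_1+\ell_2\leq k$.

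\smallskip
\emph{Useful tests.} Let $\sigma$ be an inner node that meets $e$, and let $j_\sigma$ of its children meet $e$. Call the first closed child that meets $e$ the \emph{target}. The weight of the target is multiplied by $\beta$ only after a lie. When the target is opened, the next target, if there is one, receives $2^{-D^2-1}$ times its weight. The useful tests in $\sigma$ come before its other regular steps. Suppose that there are $s$ of them and that $\ell$ of them are lies. After the last one, and before the openings that follow it, the target weighs at least $2^{-(D^2+1)j_\sigma}\beta^\ell$. Comparing with~\eqref{weight}, we get
$$
s\leq\frac{(D^2+1)j_\sigma}{\log\lambda_c}+c\ell+O(\log D+s/D).
$$
At most $dD$ inner nodes meet $e$. If $J\leq dD$ is the number of non-root nodes that meet $e$, then the number of useful tests is at most
\begin{equation}\label{useful}
\frac{JD^2}{\log\lambda_c}+c\ell_1+O(D^2).
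\end{equation}

\smallskip
\emph{Confirmations.} Call a test of $\{u\}$ in \textsc{Check} a \emph{confirmation} if $u\in e$, the result is positive, and $C_Y(u)\supseteq C_e(u)$. For $u\in e$ let $r_u$ be the number of non-root nodes containing both $u$ and another defective. There are $D-1-r_u$ inner nodes that contain $u$ and are contained in $C_e(u)$. When $u$ is opened, each of them has an open child. By~\eqref{positive}, the score of $C_e(u)$ is then at least $(D^3-r_uD^2)/2-O(D^2)$. A confirmation of $u$ raises this score by one, and it can be made only if the score is at most $k$. So the number of confirmations is at most
\begin{equation}\label{confirm}
d\big(k-\tfrac12D^3\big)_++\frac{D^2}2\sum_{u\in e}r_u+O(D^2).
\end{equation}
A non-root node with $i$ defectives contributes $1$ to $J+\frac12\sum_ur_u$ if $i=1$, and contributes $1+i/2\leq i$ if $i\geq2$. Hence $J+\frac12\sum_ur_u\leq dD$. Since $\log\lambda_c<1$, the sum of~\eqref{useful} and~\eqref{confirm} is at most
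\begin{equation}\label{main}
\frac{dD^3}{\log\lambda_c}+d\big(k-\tfrac12D^3\big)_++c\ell_1+O(D^2).
\end{equation}

\smallskip
\emph{The remaining tests.} In each of the next three paragraphs, $\ell$ denotes the number of lies among the tests being counted.

Consider a call of \textsc{Locate}. If $Y\neq e$, then some piece meets $e$. A move without lies decreases by one the distance to the nearest vertex of depth $2D$ whose label meets $e$, and any move increases this distance by at most one. So there are at most $2D+2\ell$ moves and at most $4D+4\ell$ tests. If $Y=e$, then every downward move needs a lie, and there are no more upward moves than downward ones. Each other move is one test of $V\setminus e$ with a negative result. Let $I(e)$ be the total number of negative results for the set $V\setminus e$ in all calls of \textsc{Locate}. Apart from those tests, a call again uses at most $4D+4\ell$ tests.

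Consider the tests in a call of \textsc{Scan}$(\sigma)$ that are not useful. At most $D$ of them are misses. Once $R_\sigma$ is disjoint from $e$, all positive results are lies. As the height is at most $D$, there are then at most $D+\ell$ regular negative steps. This gives at most $2D+2\ell$ tests.

Consider the tests in all calls of \textsc{Check} that are not confirmations, and let $a$ be the number of insertions into $Y$. At most $aD$ results are negative, and at most $\ell$ positive results concern non-defective items. In every other case the tested item $u$ is defective and $C_Y(u)\subsetneq C_e(u)$. Then $C_e(u)$ contains another member $u'$ of $Y$. The node $C_Y(u')$ does not contain $u$, so it lies inside $C_e(u)$ and has no defectives. Thus $u'$ is non-defective and weak, and it is tested in the same call. Different items $u$ give different items $u'$. Allowing for an interrupted call, there are at most $aD+\ell+d$ tests of this last kind. The total is at most $2aD+2\ell+d$.

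Let $\nu$ be the number of rounds started. A round contains a scan or an insertion, but not both. So the number of tests that are neither useful nor confirmations is at most $6D\nu+4\ell_2+I(e)+d$. Every completed round is of one of the following types.
\begin{enumerate}
\item \textsc{Locate} returns a piece disjoint from $e$. This takes at least $D$ lies on the final path.
\item All $D$ misses of the scan are lies.
\item The set $R_\sigma$ loses its last defective during the scan. This happens at most $dD$ times.
\item A defective is inserted into $Y$. Unless this is its first insertion, it was removed after its previous insertion, which took $D$ lies in \textsc{Check}.
\end{enumerate}
The lies mentioned here are distinct and are counted in $\ell_2$. Hence $\nu\leq\ell_2/D+dD+d+1$. Together with~\eqref{main}, this gives
\begin{equation}\label{total}
t\leq\frac{dD^3}{\log\lambda_c}+d\big(k-\tfrac12D^3\big)_++c\ell_1+10\ell_2+I(e)+O(D^2).
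\end{equation}

\smallskip
\emph{End of the search.} Suppose that two different edges $e$ and $e'$ are alive after $t$ tests, and name them so that $I(e)\leq I(e')$. Since $e\not\subseteq e'$, a negative result for $V\setminus e'$ in \textsc{Locate} is a lie with respect to $e$, counted in $\ell_2$. So $I(e)\leq\ell_2$, and
$$
c\ell_1+10\ell_2+I(e)\leq c\ell_1+11\ell_2\leq ck.
$$
Now~\eqref{total} and $dD^3=\log m+O(1)$ show that $t\leq T_c(m,k)+d(k-\frac12D^3)_++O(D^2)$. If we choose $t$ just above this bound, then at most one edge remains alive.
\end{proof}

It remains to show that the constant $\frac12$ cannot be improved for large $d$.

\begin{theorem}\label{converse}
For every $\kappa>\frac12$ there are $\varepsilon>0$ and $d_0$ with the following property. If $d\geq d_0$, $n$ is sufficiently large in terms of $d$ and $\kappa$, $m=\binom nd$ and $k=\lfloor\kappa\log n\rfloor$, then $N(K_n^d,k)\geq(1+\varepsilon)S(m,k)$.
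\end{theorem}

\begin{proof}
Take a successful algorithm and pad it so that it always makes exactly $t$ tests. Let $W$ be any set of $d+1$ items. While at least two of the edges $W\setminus\{u\}$ are alive, the adversary declares a test positive if and only if it meets $W$. Such a result contradicts $W\setminus\{u\}$ only if the test meets $W$ exactly in $u$. So it contradicts at most one of these edges, and only when it is positive. Therefore at least $d(k+1)$ positive results are given by the time only one of the edges is alive. From then on the adversary answers truthfully for that edge, and the algorithm must output it.

Thus every $W$ contains the output for some sequence of $t$ results with at least $dk$ positive ones. Each output lies in $n-d$ sets $W$, so
\begin{equation}\label{count}
\sum_{i\geq dk}\binom ti\geq\frac1{n-d}\binom n{d+1}=\frac m{d+1}.
\end{equation}

Choose $\varepsilon\in(0,1)$ so small that $\alpha=\min(\kappa,\frac34)/(1+3\varepsilon)$ satisfies $\alpha>\frac12$ and $(1+3\varepsilon)h(\alpha)<1$. For $t=\lfloor(1+3\varepsilon)d\log n\rfloor$ the left side of~\eqref{count} is at most $2^{(h(\alpha)+o(1))t}=o(m)$. Hence $N(K_n^d,k)>(1+3\varepsilon)d\log n$ for large $n$. On the other hand, if $d$ is large, then for large $n$
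$$
S(m,k)\leq\frac{\log m}{1-h(k/\log m)}\leq(1+\varepsilon)d\log n .
$$
Since $(1+\varepsilon)^2<1+3\varepsilon$, the theorem follows.
\end{proof}

\end{document}
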